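# Beating the Weighted-Voting Oracle for Vector Regression Tasks in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced answers to vector regression tasks are usually combined by weighted voting, and the benchmark is an oracle that sets the weights from the true worker reliabilities. Kim, Lee and Jung stated an error bound for such a method in the Dirichlet crowd model. We show that in this model the oracle can be beaten by an unbounded factor without knowing any reliability. Suppose that each task has dimension $D$ and $l$ responses, each worker solves $r$ tasks, and the average worker quality is $q$. For every crowd and $l\ge3$, our first algorithm has error at most the smaller of the oracle's error and $l/(l-2)$ times the Cramér–Rao bound for known reliabilities, up to an explicit remainder that vanishes as $r$ grows. For truths with comparable coordinates, our second algorithm has error $O(1/(l(q+D)))$ for every $r\ge1$, whereas the oracle's worst-case error has order $1/(lq)$. A lower bound shows that this rate is minimax optimal, and that the decay in $r$ stated in the earlier bound is unattainable.

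**Keywords:** Crowdsourcing · Vector regression · Dirichlet crowd model · Minimax rate

## 1 Introduction

Many crowdsourcing tasks, such as drawing a bounding box, ask for a vector of real numbers. Workers differ in accuracy, so each task is given to several of them and the responses are aggregated.

Kim, Lee and Jung [8] normalize each response to a point of a simplex and learn voting weights by message passing. Write $\hat l=l-1$ and $\hat r=r-1$. Their Theorem 1 states that, on a random $(l,r)$-regular graph with $q>1+(D+1)/(\hat l\hat r)$, their average error is at most

$$\frac{(1+1/(\hat l\hat r))^2}{(\sqrt2+1)\,q\hat r}\cdot\frac1{\hat l m}\sum_{i\in[m]}T_i,\tag{1}$$

where $T_i$ depends on task $i$. They then compare (1) with an oracle that knows the reliabilities.

In this paper, we go beyond weighted voting. A Dirichlet response carries information in the logarithms of its small coordinates, and averaging discards it. Using this information, we prove three results.

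- For every crowd and all truths, the error is at most $l/(l-2)$ times the Cramér–Rao bound, plus a remainder that vanishes with $r$ (Theorem 1). The Cramér–Rao bound can be smaller than the oracle's error by a factor of order $D$.
- For balanced truths, the error is $O(1/(l(q+D)))$, even if each worker solves only one task (Theorem 2).
- No algorithm improves this rate (Theorem 3 and Corollary 2).

Thus our bound is smaller than (1) when $\hat r$ is small compared with $D/q$. When $\hat r\ge160(1+D/q)$, no algorithm can guarantee (1) in the model of Sect. 2, and we give the correct order instead (Table 1).

**Table 1.** Order of the worst-case error over balanced truths and crowds of quality $q$

| Method | Knows reliabilities | Error |
|---|---|---|
| Majority voting | No | $1/(lq)$ |
| Weighted-voting oracle | Yes | $1/(lq)$ |
| Bound stated in [8] | No | $1/(lqr)$, unattainable for large $r$ |
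| Algorithm 2, any $r\ge1$ | No | $1/(l(q+D))$ |
| Lower bound for all algorithms | Yes | $1/(l(q+D))$ |

**Related Work.** Leave-one-out messages on a task-worker graph go back to [7]. For regression, [9] estimates worker parameters from control questions. The closest guarantee besides [8] is that of Ok et al. [14], whose Bayesian iteration approaches the known-variance oracle under Gaussian noise with finitely many variance levels. With one Gaussian observation per source, [2,5] study the cost of unknown variances, and [2] exploits the fact that high dimension helps to reveal them. Under Gaussian noise, inverse-variance weighting is efficient, so the gain studied here does not arise.

On the statistical side, [10] computes Dirichlet maximum likelihood estimates. The covariance identities behind our algorithms come from closed-form estimation of beta and Dirichlet parameters [3,12,17]. The explicit Dirichlet estimators compared in [13] use these or other moment identities for the concentration, and estimate the mean by the sample average. Algorithm 2 instead uses them to remove the incidental parameters [11] from a nonlinear estimate of the mean. Our Fisher information bound uses the vector-field method of [1]; general convergence rates for the Fisher information of sums are given in [6].

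## 2 Preliminaries

We follow the notation of [8]. There are $m$ tasks and $n$ workers, joined by a fixed $(l,r)$-regular bipartite graph. The workers of task $i$ form the set $\delta_i$, and the tasks of worker $j$ form $\delta_j$. Our results hold for every such graph, and hence for a random one.

Put $K=D+1$. The truth $t_i\in\mathbb R^K$ has positive coordinates that sum to one. For $\beta\ge1$, the set $\Theta_\beta$ of *balanced* truths consists of those whose coordinates all lie in $[1/(\beta K),\beta/K]$. Unmarked norms are Euclidean.

**Dirichlet Crowd Model.** The reliabilities $w_j$ are drawn independently from an arbitrary distribution on $(0,\infty)$, called the *crowd*. Given these, the responses are independent, with
$$A_{ij}\sim\mathrm{Dirichlet}(w_jt_i).$$
Thus $A_{ij}$ has mean $t_i$ and mean squared error $T_i/(w_j+1)$, where $T_i=1-\|t_i\|^2$. The average quality is defined by $q^{-1}=\mathbb E[1/(w+1)]$. The error of an algorithm is
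$$\mathrm E_{\mathcal{ALG}}=\frac1m\sum_i\mathbb E\|\hat t_i-t_i\|^2 .$$

The proceedings text of [8] defers the model and the definition of $T_i$ to an appendix that it does not contain. We use the standard mean-precision parametrization above, which matches the definition of $q$ in [8, Eq. (6)], and we take the oracle to be the best weighted vote. All comparisons with [8] refer to this reading.

**Majority Voting ($\mathcal{MV}$) and the Oracle ($\mathcal{OC}$).** Majority voting averages the responses. The oracle uses the optimal fixed weights, which are proportional to $w_j+1$. Their errors are
$$\mathrm E_{\mathcal{MV}}=\frac1{lqm}\sum_iT_i,\qquad \mathrm E_{\mathcal{OC}}=\frac1m\sum_i\mathbb E\,\frac{T_i}{\sum_{j\in\delta_i}(w_j+1)} .$$
They coincide for the *homogeneous* crowd $w\equiv q-1$.

**Cramér–Rao Bound ($\mathcal{CR}$).** Let $\psi$ be the digamma function. For known reliabilities, the Fisher information about $t_i$ is the form $\sum_dI_{id}x_d^2$ on the hyperplane $\sum_dx_d=0$, where
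$$I_{id}=\sum_{j\in\delta_i}w_j^2\psi'(w_jt_{id})=\sum_{j\in\delta_i}\sum_{k\ge0}\frac1{(t_{id}+k/w_j)^2}\ \ge\ \frac l{t_{id}^2}.\tag{2}$$
On this hyperplane, the inverse of the form $\sum_d x_d^2/v_d$ has trace $\Phi(v)=\sum_dv_d-\sum_dv_d^2/\sum_dv_d$. The average Cramér–Rao bound is therefore
$$\mathrm E_{\mathcal{CR}}=\frac1m\sum_i\mathbb E\,\Phi(1/I_{i1},\dots,1/I_{iK}).$$

## 3 Inference Algorithms

Our first algorithm passes one round of messages and then applies a nonlinear estimate. The second treats each task separately. Neither needs to know the crowd.

### 3.1 Task Message

The task message is an unbiased estimate of $t_i$ that excludes worker $j$:
$$x_{i\to j}=\frac1{\hat l}\sum_{j'\in\delta_i\setminus j}A_{ij'}.\tag{3}$$

### 3.2 Worker Message

We pair each residual with the coordinatewise logarithm of the response:
$$s_{j\to i}=\frac1{D\hat r}\sum_{i'\in\delta_j\setminus i}\langle A_{i'j}-x_{i'\to j},\,\log A_{i'j}\rangle.\tag{4}$$
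This message has mean exactly $1/w_j$, whatever the truths and the other reliabilities are.

### 3.3 Final Estimation

Fix a task and drop its index. Given weights $y_1,\dots,y_l>0$, define
$$U_d=\sum_jy_j\log A_{jd},\qquad h_j(u)=\exp(-e^{u/y_j}),\qquad h=h_1*\cdots*h_l,\qquad\rho=-h'/h .$$
The estimate is a ratio of one-dimensional integrals:
$$\hat t_d=\frac{\int\rho(U_d+z)\,e^z\prod_{d'}h(U_{d'}+z)\,dz}{\int e^z\prod_{d'}h(U_{d'}+z)\,dz}.\tag{5}$$
When $y=w$, it is the Rao–Blackwellization of the oracle's vote, as the proof of Lemma 2 shows.

> **Algorithm 1.**
> 1. For every edge, compute (3) and then (4).
> 2. Set $y_{j\to i}=1/s_{j\to i}$ if $s_{j\to i}>0$, and $y_{j\to i}=1$ otherwise.
> 3. For every task $i$, return (5) with the weights $(y_{j\to i})_{j\in\delta_i}$.

### 3.4 Workers with Few Tasks

When $r$ is small, (4) is noisy or unavailable. We then use four coordinates of a response to gauge its scale, and weight the remaining coordinates individually. The weights are chosen so that the bias they introduce is the same in all remaining coordinates and can be projected out.

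Let $P=\{1,2,3,4\}$, $N(v)=\min_{\lambda\in\mathbb R}\|v-\lambda\mathbf 1_{P^c}\|$ and $\operatorname{logit}x=\log(x/(1-x))$.

> **Algorithm 2** (one task, parameter $\beta$).
> 1. If $K<6\beta$, return the majority vote.
> 2. Set $\zeta_j=\max_{d,d'\in P}\log(A_{jd}/A_{jd'})$ and $L_{jd}=1+\operatorname{logit}(\beta/K)-\operatorname{logit}A_{jd}$.
> 3. Set $f_{jd}=L_{jd}/\zeta_j$ if $d\notin P$ and $\zeta_j>\zeta_*:=1+2\log\beta$. Otherwise set $f_{jd}=1$.
> 4. With $g_d(x)=\frac1l\sum_jf_{jd}(x_d-A_{jd})$, return the least-norm minimizer of $N(g(x))$ over $x\in\Theta_\beta$.

The last step is convex quadratic programming.

## 4 Performance Analysis

This section states the results and outlines the arguments. Complete proofs are in the Appendix.

### 4.1 Error Bounds

**Theorem 1.** *Let $l\ge3$, $r\ge2$ and $D\ge1$. For any crowd and any truths, put*
$$H=\frac1{mD^2}\sum_{i,d}\frac1{t_{id}},\qquad\eta=l\left(\frac H{\hat r}+\mathbb E\min\Big\{1,\frac{w^2}{D\hat r}\Big\}\right).$$
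*Then Algorithm 1 satisfies*
$$\sqrt{\mathrm E_{\mathcal{ALG}}}\le\sqrt{\min\Big\{\mathrm E_{\mathcal{OC}},\ \frac l{l-2}\,\mathrm E_{\mathcal{CR}}\Big\}}+8\sqrt\eta .\tag{6}$$
*Moreover $\mathrm E_{\mathcal{CR}}\le\mathrm E_{\mathcal{OC}}$ and, with $\tau_{id}=t_{id}(1-t_{id})$,*
$$\mathrm E_{\mathcal{CR}}\le\frac1{lm}\sum_{i,d}\frac{\tau_{id}}{q-2+1/(2\tau_{id})}.\tag{7}$$

Since $\sum_d\tau_{id}=T_i$, bound (7) is the error of majority voting with the quality raised by $1/(2\tau_{id})-2\ge0$ in coordinate $d$.

**Proof Sketch.** We write the responses as normalized gamma vectors. The error of (5) is then close to a conditional expectation of the scores of weighted sums of log-gamma variables. Such a sum contains many independent exponential components, which yields the factor $l/(l-2)$. A likelihood-ratio comparison shows that weights with relative error $\epsilon$ add at most $4\epsilon$ to the root error, in every dimension.

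**Corollary 1.** *Fix $l\ge3$, $D$ and the crowd. If $r\to\infty$ with $H$ bounded, then*
$$\mathrm E_{\mathcal{ALG}}\le\min\Big\{\mathrm E_{\mathcal{OC}},\frac l{l-2}\mathrm E_{\mathcal{CR}}\Big\}+o(1).$$

Indeed, $\eta\to0$ by dominated convergence. On $\Theta_\beta$ we have $H\le4\beta$, and (2) gives $\mathrm E_{\mathcal{CR}}\le\beta/(lK)$. The oracle's error does not tend to zero with $D$, because $T_i\ge1-\beta/K$. So for every fixed crowd the gain is at least of order $D$.

The gain is also visible in low dimension. For uniform truths with $D=5$, $l=10$ and $w\equiv0.5$, the limiting error is at most $5/16$ of the oracle's.

The next theorem obtains the gain in dimension with no remainder and no condition on $r$.

**Theorem 2.** *For each $\beta\ge1$ there is a constant $C_\beta$ such that, for all $l,r,D\ge1$, every crowd of quality $q$ and all truths in $\Theta_\beta$, Algorithm 2 satisfies*
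$$\mathrm E_{\mathcal{ALG}}\le\frac{C_\beta}{l(q+D)}.$$

**Proof Sketch.** At the truth, the mean of $g$ is a multiple of $\mathbf 1_{P^c}$, which $N$ removes. The mean slopes of $g$ are bounded above and below uniformly in the reliabilities. Worker $j$ contributes noise of order $1/(w_j+K)$, compared with $1/(w_j+1)$ in a vote.

### 4.2 Optimality

**Theorem 3.** *Fix a crowd, truths $(t_i)$ and $\theta\in(0,1)$. For every algorithm, even one that knows the reliabilities, there are truths $(t'_i)$ with $|t'_{id}-t_{id}|\le\theta t_{id}$ at which*
$$\mathrm E_{\mathcal{ALG}}\ge\frac{\mathrm E_{\mathcal{CR}}}{(1-\theta)^{-2}+\pi^2/(l\theta^2)},$$
*where $\mathrm E_{\mathcal{CR}}$ is evaluated at $(t_i)$.*

Taking $\theta=l^{-1/3}$ shows that the main term of Theorem 1 is locally optimal up to a factor $1+O(l^{-1/3})$, uniformly in the dimension and the crowd.

**Corollary 2.** *Let $\beta\ge2$, $l\ge2$, $r,D\ge1$ and $q>1$. The minimax error over truths in $\Theta_\beta$ and crowds of quality $q$ lies between*
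$$\frac1{48\,l(q+D)}\quad\text{and}\quad\frac{C_\beta}{l(q+D)} .$$
*In particular, no algorithm guarantees (1) when $\hat r\ge160(1+D/q)$.*

Finally, a better choice of voting weights cannot give this rate. The following statement covers the algorithm of [8], and that of [14] with a flat prior.

**Proposition 1.** *Suppose each $\hat t_i$ is a convex combination of the responses to task $i$, with weights that may depend on all the data and the reliabilities. For the homogeneous crowd, truths in $\Theta_\beta$ and $K\ge4\pi\beta lq$, the error is at least $1/(4\pi lq)$.*

## 5 Conclusion

We have shown that the weighted-voting oracle is not the limit of aggregation in the Dirichlet crowd model. With enough tasks per worker, the error comes within a factor $l/(l-2)$ of the Cramér–Rao bound for every crowd. For balanced truths, the minimax error has order $1/(l(q+D))$ at every workload. We have not optimized $C_\beta$ or the remainder in (6), which is negligible only for large $r$, and we report no experiments. The exact constant for bounded $r$ remains open.

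## Appendix

### A Standard Facts

When one task is considered, we drop its index and condition on the reliabilities. We write $A_j=Z_j/\|Z_j\|_1$ with independent $Z_{jd}\sim\mathrm{Gamma}(w_jt_d)$. A normalized gamma vector is independent of its sum.

For $x>0$,
$$\log x-\frac1x\le\psi(x)\le\log x,\qquad\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1x+\frac1{x^2}.\tag{8}$$
If $Z\sim\mathrm{Gamma}(\alpha)$, then $\log Z$ has mean $\psi(\alpha)$ and variance $\psi'(\alpha)$. Hence
$$\mathbb E\log^2(Z/\alpha)\le1/\alpha+2/\alpha^2.\tag{9}$$

A coordinate $A_d$ of a response has law $\mathrm{Beta}(wt_d,w(1-t_d))$. Reweighting this law by $A_d/t_d$ raises its first parameter by one. Since $\psi(x+1)-\psi(x)=1/x$, we obtain the known identities [12,17]
$$\operatorname{Cov}(A_d,\log A_d)=\frac{1-t_d}w,\qquad\operatorname{Cov}(A_d,\operatorname{logit}A_d)=\frac1w.\tag{10}$$

For $c\ge0$, concavity of $u\mapsto u/(1+cu)$, applied to $u=1/(w+1)$, gives
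$$\mathbb E\frac1{w+1+c}\le\frac1{q+c}.\tag{11}$$

Finally, if $\mathbf e_d$ are the coordinate vectors, then
$$\Phi(v)=\min_{\gamma\in\mathbb R^K}\sum_dv_d\|\mathbf e_d-\gamma\|^2,\tag{12}$$
with minimizer $v/\|v\|_1$. So $\Phi$ is nondecreasing in each argument and homogeneous of degree one.

### B Proof of Theorem 1

The *score* of a smooth positive density $p$ is $\sigma=-p'/p$. It is characterized by $\mathbb E[\sigma(V)\varphi(V)]=\mathbb E\varphi'(V)$ for $V\sim p$ and all $\varphi\in C_c^\infty$.

**Lemma 1.** *Let $X_k$ be finitely many independent exponential variables with means $c_k$. Put $M=\sum_kc_k^2$ and $\mu=\max_kc_k^2$, and assume $M>2\mu$. Let $Y$ be independent of them, and suppose $V=Y-\sum_kX_k$ has a smooth positive density with score $\sigma$. Then*
$$\mathbb E\sigma(V)^2\le\frac1{M-2\mu}.$$

*Proof.* Put $F=\sum_kc_kX_k$. Concavity of the logarithm gives, for $\lambda\ge0$,
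$$\mathbb Ee^{-\lambda F}=\prod_k(1+\lambda c_k^2)^{-1}\le(1+\lambda\mu)^{-M/\mu}.$$
Integrating against $d\lambda$ and $\lambda\,d\lambda$ yields
$$\mathbb EF^{-1}\le\frac1{M-\mu},\qquad\mathbb EF^{-2}\le\frac1{(M-\mu)(M-2\mu)}.\tag{13}$$

Let $\omega_k=c_kX_k/F$, $b=\sum_kc_k\omega_k$, $S=\sum_kX_k$ and $\mathcal D=\sum_k\omega_k\partial_k$. Then $\mathcal DS=1$ and $\mathcal DF=b$. Define
$$Q=\sum_k\Big(\partial_k\omega_k-\frac{\omega_k}{c_k}\Big)=\frac{\sum_kc_k-b-S}F .$$
Since $\omega_k$ vanishes at $X_k=0$, integration by parts gives $\mathbb E[Q\phi]=-\mathbb E[\mathcal D\phi]$. We apply this to $\phi=\varphi(V)$, $Q$ and $b/F$. In each case all terms are $O(1+F^{-2})$, and so are integrable.

The first choice gives $\mathbb E[Q\varphi(V)]=\mathbb E\varphi'(V)$, so $\sigma(V)=\mathbb E[Q\mid V]$. The other two give
$$\mathbb EQ^2=\mathbb E\frac{1+\mathcal Db}F+\mathbb E\frac{Qb}F,\qquad\mathbb E\frac{Qb}F=-\mathbb E\frac{\mathcal Db}F+\mathbb E\frac{b^2}{F^2}.$$
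Thus $\mathbb EQ^2=\mathbb E[F^{-1}+b^2F^{-2}]$. As $b^2\le\mu$, (13) bounds this by $1/(M-2\mu)$. ∎

**Lemma 2.** *For any positive weights, (5) is a probability vector. If $l\ge3$ and the weights are fixed with $\epsilon=\max_j|w_j/y_j-1|<1$, then*
$$\sqrt{\mathbb E\|\hat t-t\|^2}\le\sqrt B+4\epsilon,\qquad B=\min\Big\{\frac T{\sum_j(w_j+1)},\ \frac l{l-2}\Phi\big((1/I_d)_d\big)\Big\}.$$

*Proof.* **Step 1: the estimate.** For every $a>0$, the function $h(u)e^{au}$ is the convolution of the positive log-concave Schwartz functions $h_j(u)e^{au}$. It therefore has the same three properties, which justifies the integrations below. Also $h$ is nonincreasing, because $h_1$ is. Hence $\rho$ is nonnegative and nondecreasing.

Let $\nu_a$ be the probability density proportional to $e^{az}\prod_dh(U_d+z)$, and put
$$x_d(a)=\int\rho(U_d+z)\nu_a(z)\,dz .$$
The identity $\int\nu_a'=0$ gives $\sum_dx_d(a)=a$. In particular, $\hat t=x(1)$ is a probability vector. Adding a constant to all the $U_d$ does not change $x(a)$, so we replace $U_d$ by $U_d-U_K$.

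**Step 2: comparison with the true scores.** The variables $V_d=\sum_jy_j\log Z_{jd}$ are independent. Let $p_d$ and $\sigma_d$ be their densities and scores. We have $U_d=V_d-V_K$. Given $U$, the variable $V_K$ has density $\nu(z)\propto\prod_dp_d(U_d+z)$. Put
$$R_d=\mathbb E[\sigma_d(V_d)\mid U]=\int\sigma_d(U_d+z)\nu(z)\,dz .$$
The identity $\int\nu'=0$ gives $\sum_dR_d=0$.

Write $p\preceq\tilde p$ when $\tilde p/p$ is nondecreasing. This likelihood-ratio order implies stochastic order. It is also preserved by convolution of log-concave densities [15, Theorem 1.C.9].

The density of $y_j\log Z_{jd}$ is proportional to $h_j(u)e^{(w_j/y_j)t_du}$. In this order it lies between the densities proportional to $h_j(u)e^{(1\mp\epsilon)t_du}$. Thus $p_d$ lies between the densities proportional to $h(u)e^{(1\mp\epsilon)t_du}$. Taking logarithmic derivatives,
$$|\rho(u)-\sigma_d(u)-t_d|\le\epsilon t_d\qquad\text{for all }u.\tag{14}$$

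Summing (14) over $d$ at $u=U_d+z$ shows that $\nu_{1-\epsilon}\preceq\nu\preceq\nu_{1+\epsilon}$. The same holds with $\nu_1$ in place of $\nu$. Since $\rho$ is nondecreasing, both $\hat t_d$ and $\int\rho(U_d+z)\nu(z)dz$ lie in $[x_d(1-\epsilon),x_d(1+\epsilon)]$. The lengths of these intervals sum to $2\epsilon$. One more use of (14) gives
$$\|\hat t-t-R\|_1\le3\epsilon.\tag{15}$$

**Step 3: the oracle bound.** The score of the summand $y_j\log Z_{jd}$, evaluated at that summand, is $(Z_{jd}-w_jt_d)/y_j$. The score of an independent sum is the conditional expectation of the score of any summand [16]. Now $U$ is a function of $V$ and also a function of $A$, and $\mathbb E[Z_j\mid A]=w_jA_j$. Therefore
$$R=\mathbb E\big[(w_j/y_j)(A_j-t)\mid U\big]\qquad\text{for every }j.$$
Average these identities with weights proportional to $w_j+1$. Jensen's inequality gives
$$\mathbb E\|R\|^2\le\frac{(1+\epsilon)^2\,T}{\sum_j(w_j+1)} .$$

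**Step 4: the Cramér–Rao bound.** The logarithm of a $\mathrm{Gamma}(\alpha)$ variable is distributed as the logarithm of a $\mathrm{Gamma}(\alpha+1)$ variable minus an independent exponential of mean $1/\alpha$. Iterate this $k_0\ge1$ times for each worker. Then $V_d$ is distributed as an independent remainder minus exponentials with means
$$\frac{y_j}{w_jt_d+k}\ \ge\ c_{jk}:=\frac1{(1+\epsilon)(t_d+k/w_j)},\qquad0\le k<k_0 .$$
An exponential of mean $c'\ge c$ is distributed as an exponential of mean $c$ plus an independent variable, because
$$\frac{1+c\lambda}{1+c'\lambda}=\frac c{c'}+\frac{1-c/c'}{1+c'\lambda}$$
is a Laplace transform. So Lemma 1 applies with the means $c_{jk}$. The $l$ terms with $k=0$ all attain the maximum, so $M-2\mu\ge(1-2/l)M$. Letting $k_0\to\infty$ and using (2),
$$J_d:=\mathbb E\sigma_d(V_d)^2\le(1+\epsilon)^2\,\frac l{l-2}\cdot\frac1{I_d}.$$

Since $\sum_dR_d=0$, we have $R=\mathbb E[\sum_d\sigma_d(V_d)(\mathbf e_d-\gamma)\mid U]$ for every fixed $\gamma$. The scores are independent and centered, so (12) gives $\mathbb E\|R\|^2\le\Phi((J_d)_d)$.

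Steps 3 and 4 show that $\mathbb E\|R\|^2\le(1+\epsilon)^2B$. Together with (15) and $B\le1$, this proves the lemma. ∎

**Lemma 3.** *Let $H_i=D^{-2}\sum_d1/t_{id}$. Given the reliabilities,*
$$\mathbb E(w_js_{j\to i}-1)^2\le\frac4{\hat r^2}\sum_{i'\in\delta_j\setminus i}H_{i'}+\frac{4w_j^2}{D\hat r}.$$

*Proof.* The message is the average of $\hat r$ independent terms $\xi=\langle A-x,\log A\rangle/D$. In each term, $x$ is a probability vector with mean $t$ that is independent of $A$. By (10), $\mathbb E\xi=1/w$.

The quantity $D\xi$ is the difference of the nonnegative numbers $\langle x,-\log A\rangle$ and $\langle A,-\log A\rangle\le\log K$. Jensen's inequality therefore gives
$$D^2\mathbb E\xi^2\le\log^2K+\sum_dt_d\,\mathbb E\log^2A_d .$$
The variable $\log A_d$ has mean $\psi(wt_d)-\psi(w)$ and variance at most $\psi'(wt_d)$. By (8),
$$t_d\,\mathbb E\log^2A_d\le\frac1w+\frac3{w^2t_d}+2t_d\log^2t_d .$$
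We now use $u\log^2u\le4/e^2$ on $(0,1]$, then $w\le w^2/4+1$ and $K\le\sum_d1/t_d$:
$$w^2D^2\mathbb E\xi^2\le\frac{12}{e^2}Kw^2+Kw+3\sum_d\frac1{t_d}\le2Kw^2+4\sum_d\frac1{t_d}.$$
Since $K\le2D$, summing the variances proves the claim. ∎

*Proof of (6).* Given the reliabilities, the messages $s_{j\to i}$ are independent of the responses to task $i$. Put $\epsilon_i=\max_{j\in\delta_i}|w_js_{j\to i}-1|$.

Condition on the reliabilities and these messages. The root error of task $i$ is then at most $\sqrt{B_i}+4\min\{1,\epsilon_i\}$. This is Lemma 2 when $\epsilon_i<1$, and otherwise it holds because the simplex has diameter $\sqrt2$.

Bound the maximum in $\epsilon_i^2$ by a sum and apply Lemma 3. In the sum over $i$ and $j\in\delta_i$, each $H_{i'}$ occurs $l\hat r$ times. Hence
$$\frac1m\sum_i\mathbb E\min\{1,\epsilon_i^2\}\le4\eta .$$
Minkowski's inequality gives (6). ∎

*Proof of (7).* Let $v_d=1/I_d$, $W=\sum_jw_j$ and $\kappa(x)=x^2/(Wx+l/2)$. By (8), $v_d\le\kappa(t_d)$. Since $\kappa(x)/x$ increases, also $\sum_{d'\ne d}v_{d'}\le\kappa(1-t_d)$. Consequently
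$$\Phi(v)=\sum_d\Big(\frac1{v_d}+\frac1{\sum_{d'\ne d}v_{d'}}\Big)^{-1}\le\sum_d\frac{\tau_d}{\sum_j(w_j+1+c_d)},\qquad c_d=\frac1{2\tau_d}-2\ge0 .$$
Dropping $c_d$ gives $\mathrm E_{\mathcal{CR}}\le\mathrm E_{\mathcal{OC}}$. The inequality $1/\sum_ja_j\le l^{-2}\sum_j1/a_j$ and (11) give (7). ∎

### C Proof of Theorem 2

If $K<6\beta$, majority voting has error at most $1/(lq)\le6\beta/(l(q+D))$. So assume $K\ge6\beta$. Below, $c$ and $C$ are positive constants that depend only on $\beta$.

**Lemma 4.** *Consider a worker of reliability $w$ and a coordinate $d\notin P$, and put $a=w/K$. Then*
$$c\le\mathbb Ef_d\le C,\qquad\operatorname{Var}f_d+K^2\,\mathbb E[f_d^2(A_d-t_d)^2]\le\frac C{1+a}.$$
*Moreover, $\mathbb E[f_d(t_d-A_d)]$ is the same for all $d\notin P$.*

*Proof.* The variable $\zeta$ depends only on the normalized vector $(Z_{d'})_{d'\in P}/\sum_{d'\in P}Z_{d'}$. It is therefore independent of $A_d$. By (10),
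$$\mathbb E[f_d(t_d-A_d)]=w^{-1}\,\mathbb E[\zeta^{-1};\zeta>\zeta_*],$$
which proves the last claim.

**Bounds on $\zeta$.** We have $\Gamma(\alpha+1)\ge\int_x^\infty u^\alpha e^{-u}du\ge x^\alpha e^{-x}$ for all $x>0$. So the logarithm of a $\mathrm{Gamma}(\alpha)$ variable has density at most $\alpha$. Conditioning on $Z_1$ gives $\mathbb P(\zeta\le u)\le(2\beta au)^3$. It follows that
$$\mathbb E\zeta^{-2}\le Ca^2,\qquad\mathbb P(\zeta\le\zeta_*)\le C\min\{1,a\}.$$
In the other direction, $\zeta\le2\log\beta+2\max_{d'\in P}|\log(Z_{d'}/(wt_{d'}))|$. By (9) and Markov's inequality,
$$\mathbb E\zeta\le C(1+1/a),\qquad\mathbb P(\zeta>\zeta_*)\le C/(1+a).$$
Put $b=\mathbb E[\zeta^{-2};\zeta>\zeta_*]$. As $\zeta_*\ge1$, we have $b\le C\min\{a^2,1/(1+a)\}$, and so
$$b\,(1+a^{-2})\le C/(1+a).\tag{16}$$

**Bounds on $L_d$.** We have $t_d\le1/6$ and $0\le\operatorname{logit}(\beta/K)-\operatorname{logit}t_d\le C$. The lower bound on $\psi'$ in (8) gives
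$$\mathbb EL_d=1+\operatorname{logit}(\beta/K)+\int_{wt_d}^{w(1-t_d)}\psi'(u)\,du\ \ge\ 1+\frac2{5wt_d}\ \ge\ c\,(1+1/a).$$
By (9), a $\mathrm{Beta}(\alpha,\alpha')$ variable $Y$ satisfies
$$\mathbb E\big(\operatorname{logit}Y-\log(\alpha/\alpha')\big)^2\le C(1+\alpha^{-2}+\alpha'^{-2}).$$
Hence $\mathbb EL_d^2\le C(1+a^{-2})$.

Reweighting the law of $A_d$ by $A_d^2$ raises its first parameter by two. The same inequality, with $\log^2(1+x)\le x$, then gives
$$\mathbb E[A_d^2L_d^2]\le C\,\mathbb E[A_d^2]\,(1+1/a+w^{-2}).$$
Also $K^2\mathbb EA_d^2\le C(1+K/(w+1))\le C\min\{1+1/a,K\}$, and $Kw^{-2}\le a^{-2}$. Therefore
$$\mathbb EL_d^2+K^2\,\mathbb E[L_d^2(A_d-t_d)^2]\le C(1+a^{-2}).\tag{17}$$

**Conclusion.** Independence, (16) and (17) give
$$\mathbb E(f_d-1)^2\le2b\,\mathbb EL_d^2+2\,\mathbb P(\zeta>\zeta_*)\le\frac C{1+a},$$
$$\mathbb E[f_d^2(A_d-t_d)^2]\le\mathbb P(\zeta\le\zeta_*)\frac{t_d}w+b\,\mathbb E[L_d^2(A_d-t_d)^2]\le\frac C{K^2(1+a)}.$$
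These imply all the upper bounds. For the lower bound, independence and Markov's inequality give
$$\mathbb Ef_d\ge\mathbb E\min\Big\{1,\frac{\mathbb EL_d}\zeta\Big\}\ge\frac12\min\Big\{1,\frac{\mathbb EL_d}{2\,\mathbb E\zeta}\Big\}\ge c.\qquad∎$$

*Proof of Theorem 2.* Let $\bar g(x)=\mathbb Eg(x)$. By Lemma 4, there are a scalar $\lambda$ and slopes $\mu_d\in[c,C]$ such that
$$\bar g_d(x)=\mu_d(x_d-t_d)+\lambda\mathbf 1\{d\notin P\}.$$
In particular, $N(\bar g(t))=0$.

For $x\in\Theta_\beta$, write $N(\bar g(x))=\|v\|$, where $v_d=\mu_d(x_d-t_d)+\lambda'\mathbf 1\{d\notin P\}$ for some $\lambda'$. Divide by $\mu_d$ and sum over $d$. Since $\sum_d(x_d-t_d)=0$ and $K-4\ge K/3$, we get $|\lambda'|\le C\|v\|/\sqrt K$. Hence
$$\|x-t\|\le C\,N(\bar g(x)).$$

Let $S=\sup_{x\in\Theta_\beta}\|g(x)-\bar g(x)\|$. The function $N$ is a seminorm bounded by the Euclidean norm, so
$$N(\bar g(\hat t))\le N(g(\hat t))+S\le N(g(t))+S\le2S.$$
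Thus $\|\hat t-t\|\le CS$. Since $|x_d-t_d|\le\beta/K$ and the workers respond independently,
$$\mathbb ES^2\le\frac2{l^2}\sum_{j,d}\Big(\mathbb E[f_{jd}^2(A_{jd}-t_d)^2]+\frac{\beta^2}{K^2}\operatorname{Var}f_{jd}\Big)\le\frac C{l^2}\sum_j\frac1{w_j+K}.$$
Here Lemma 4 handles $d\notin P$. Each of the four terms with $d\in P$ is at most $\beta/(K(w_j+1))\le\beta/(w_j+K)$. Averaging over the crowd with (11) completes the proof. ∎

### D Proofs of the Lower Bounds

*Proof of Theorem 3.* We use the van Trees inequality [4,18]. Consider a regular model with Fisher matrix $I$, and a compactly supported $C^1$ prior density with finite Fisher matrix $J$. Then every estimator has Bayes squared error at least $\operatorname{tr}\,(\mathbb EI+J)^{-1}$.

For one task, write $t'=t+x$. On the hyperplane $\sum_dx_d=0$, give $x$ the density
$$p(x)\propto\prod_d\cos^2(\omega_dx_d)\,\mathbf 1\{|x_d|<\theta t_d\},\qquad\omega_d=\frac\pi{2\theta t_d}.$$
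This density has compact support and a Lipschitz gradient, so $J=\mathbb E[-\nabla^2\log p]$. Thus $J$ is the restriction to the hyperplane of a diagonal form with entries $J_d=2\omega_d^2\,\mathbb E\sec^2(\omega_dx_d)$.

The marginal density of $x_d$ is proportional to its own factor times the convolution of the other factors. That convolution is even and log-concave, and hence nonincreasing in $|x_d|$. On the other hand, $\sec^2(\omega_dx_d)$ increases in $|x_d|$. By Chebyshev's association inequality, $\mathbb E\sec^2(\omega_dx_d)$ is at most its mean under the $\cos^2$ density alone, which equals $2$. By (2),
$$J_d\le\frac{\pi^2}{\theta^2t_d^2}\le\frac{\pi^2}{l\theta^2}I_d(t),\qquad I_d(t')\le(1-\theta)^{-2}I_d(t).$$
By (12), the Bayes error given the reliabilities is therefore at least
$$\frac{\Phi((1/I_d(t))_d)}{(1-\theta)^{-2}+\pi^2/(l\theta^2)}.$$

Use these priors independently for all tasks. They do not depend on the reliabilities, and given the reliabilities, the other tasks are independent of task $i$. Averaging over tasks and over the crowd bounds the Bayes error. Some choice of truths in the support has at least this error. ∎

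*Proof of Corollary 2.* The upper bound is Theorem 2. For the lower bound, take uniform truths, the homogeneous crowd and $\theta=1/2$. The perturbed truths lie in $\Theta_2$. By (8), $I_d\le lK(q+D)$, so
$$\mathrm E_{\mathcal{CR}}=\frac D{I_1}\ge\frac1{2l(q+D)}.$$
The denominator in Theorem 3 is at most $4+2\pi^2<24$.

Finally, $T_i\le1$ and $\hat l\ge l/2$ show that (1) is at most $8/((\sqrt2+1)lq\hat r)$. This is less than $1/(48\,l(q+D))$ when $q\hat r\ge160(q+D)$. ∎

*Proof of Proposition 1.* Let $\hat t=\sum_j\gamma_jA_j$. All entries are nonnegative, so by Cauchy–Schwarz,
$$\|\hat t\|^2\ge\sum_j\gamma_j^2\|A_j\|^2\ge\Big(\sum_j\|A_j\|^{-2}\Big)^{-1}.$$
Hölder's inequality gives $\|A\|^{-2}\le(\sum_d\sqrt{A_d})^2$. For $d\ne d'$,
$$\mathbb E\sqrt{A_dA_{d'}}=\frac1w\cdot\frac{\Gamma(wt_d+\frac12)\,\Gamma(wt_{d'}+\frac12)}{\Gamma(wt_d)\,\Gamma(wt_{d'})}\le\pi wt_dt_{d'},$$
because $\Gamma(x+\frac12)/\Gamma(x+1)$ decreases from $\sqrt\pi$ on $[0,\infty)$. Hence $\mathbb E\|A\|^{-2}\le1+\pi w\le\pi q$, and Jensen's inequality gives $\mathbb E\|\hat t\|^2\ge1/(\pi lq)$. Since $\|t\|^2\le\beta/K\le1/(4\pi lq)$, Minkowski's inequality gives the claim. ∎
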